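\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{claim}{Claim}

\newcommand{\EGC}{\textsc{EGC}}
\newcommand{\GF}{\textsc{General Factor}}
\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\coNPp}{\text{\normalfont coNP/poly}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RedRef}{\textbf{Red-Ref}}
\newcommand{\RedFill}{\textbf{Red-Fill}}
\newcommand{\RedPar}{\textbf{Red-Parity}}
\newcommand{\MarkStep}{\textbf{Mark-Step}}
\newcommand{\MarkShift}{\textbf{Mark-Shift}}

\title{Kernels for Cardinality Constraints with Many Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

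\begin{document}
\maketitle

\begin{abstract}
Gaspers and Szeider (IJCAI'11) proved that the consistency problem for
\textsc{Extended Global Cardinality} (\EGC) constraints, parameterized by the
number of holes in the cardinality lists, has no polynomial kernel unless
$\NP\subseteq\coNPp$. By a theorem of Cornu\'ejols, however, the problem is
polynomial if all holes have length one, no matter how many there are. We ask
whether such holes are also harmless for preprocessing.

\smallskip

In each list we count only the missing values of the rarer parity, and we let $k$
be the total. Let $r$ bound the number of length-one holes that occur in immediate
succession in a list, where lists of the form $\{a,a+2,\dots,b\}$ are exempt. For
every fixed $r$ we give a randomized kernel of size $k^{O(r+1)}$, for \EGC\
constraints and for \GF\ on arbitrary graphs. The number of holes is unrestricted.
The exponent has to grow linearly with $r$: there is no kernel of size
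$O(k^{2r+1-\varepsilon})$ unless $\NP\subseteq\coNPp$.
\end{abstract}

\section{Introduction}

Many constraint models prescribe how often a value may be used. An \EGC\ constraint
does this in full generality: every value has a \emph{list} of integers, and the
number of variables that take the value must belong to the list. If the lists are
intervals, consistency can be decided by network flows~\cite{Regin96}. If they have
holes, the problem is $\NP$-complete~\cite{Quimper04}.

Bessi\`ere \emph{et al.}~\cite{Bessiere08} showed that the problem is
fixed-parameter tractable in the number of holes, and they proposed to study
kernels for global constraints. Gaspers and Szeider~\cite{GS11,GS14} took up this
proposal. They found a polynomial kernel for \textsc{AtMost-NValue}, and they ruled
one out for \EGC\ unless $\NP\subseteq\coNPp$. Their lower bound uses a few very
long holes.

The number of holes is not what separates the easy cases of \EGC\ from the hard
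ones. \EGC\ is a bipartite case of Lov\'asz's \GF\
problem~\cite{Lovasz72,Gutin12}, which Cornu\'ejols~\cite{Cornuejols88} solved in
polynomial time whenever every hole has length one. One would therefore like a
preprocessing algorithm that pays only for the long holes and eliminates the rest
of the constraint, with all its short holes. In this paper we show that this is
impossible in general. We also determine exactly when it is possible for lists
whose missing values all have the same parity, a class studied by
Szab\'o~\cite{Szabo09}. This class contains intervals, parity conditions, and
conditions of the form ``not exactly $h$ times''.

\paragraph{Results}
For a list $B$, let $\mu(B)$ be the number of even or the number of odd values
missing between $\min B$ and $\max B$, whichever is smaller. Our parameter $k$ is
the sum of $\mu(B)$ over all lists. Thus Szab\'o's lists cost nothing. The
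\emph{run length} of a list is the largest number of length-one holes that follow
each other immediately, except that lists $\{a,a+2,\dots,b\}$ have run length $0$.
Consistency can be decided in time $2^k$ times a polynomial, whatever the run
lengths are. The size of a kernel does depend on them.
\begin{itemize}
\item For every fixed $r$, \EGC\ constraints and \GF\ instances whose lists have
run length at most $r$ admit a randomized kernel of size $k^{O(r+1)}$
(Theorem~\ref{thm:kernel}).
\item They admit no kernel of size $O(k^{2r+1-\varepsilon})$ unless
$\NP\subseteq\coNPp$ (Theorem~\ref{thm:lower}). Under the same assumption, if the
run length is unbounded, there is no polynomial kernel in $k$, and none in the total
length of the long holes.
\end{itemize}
Together, the two theorems give a dichotomy for classes of Szab\'o's lists
(Corollary~\ref{cor:dichotomy}). If every list has at most one hole, or if all
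cardinalities are at most four, the first theorem gives a polynomial kernel that
pays for long holes only (Corollary~\ref{cor:special}). One case remains open. A
list such as $\{0,2,3,5\}$ has short holes of both parities. It is covered by
Cornu\'ejols' algorithm, but we charge it to the parameter.

\paragraph{Methods and Earlier Work}
Flow and matching problems with few terminals can be stored in a small matrix. This
idea is due to Kratsch and Wahlstr\"om~\cite{KW20} and
Wahlstr\"om~\cite{Wahlstrom13,Wahlstrom24}, and it is the last step of our
algorithm. It does not apply to our input directly, because already the list
$\{0,2,3\}$ has no matching gadget~\cite{ShaoZivny23}. Our task is to replace all
but $k^{O(r+1)}$ lists by pure parity conditions. We relate solutions to maximum
matchings by an argument in the style of Cornu\'ejols, Hartvigsen, and
Pulleyblank~\cite{CHP82}. We then select the lists to keep with the Pfaffian
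expansion behind Wahlstr\"om's representative sets for linear
delta-matroids~\cite{Wahlstrom24}.

That expansion lets one exchange a single set of bounded size. Here a solution may
violate many parity conditions at once, and each violation may involve an unbounded
number of edges. Lemma~\ref{lem:near} overcomes the first difficulty and
Lemma~\ref{lem:far} the second. Both use random sampling of a kind known from
fault-tolerant network design~\cite{DK11}.

\section{Formal Background}

\paragraph{Kernels}
A \emph{randomized kernel} of size $g$ is a randomized polynomial-time algorithm
that maps an instance with parameter $k$ to an instance of the same problem of size
at most $g(k)$, such that the two are equivalent with probability at least $2/3$.
If the output may be an instance of any other fixed problem, we speak of a
\emph{randomized compression}.

\paragraph{Lists}
A \emph{list} $B$ is a non-empty finite set of non-negative integers. Its
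\emph{missing values} are the integers in $[\min B,\max B]\setminus B$. A
\emph{hole} is a maximal interval of missing values, and it is \emph{long} if it
has at least two elements. We call $B$ \emph{plain} if $B=\{a,a+2,\dots,a+2j\}$ for
some $a$ and some $j\ge0$. A plain list has \emph{run length} $0$. The run length of
any other list is the largest $j$ such that $B\cap[a,a+2j]=\{a,a+2,\dots,a+2j\}$
for some $a$. Here are some examples.
\begin{center}
\begin{tabular}{l|ccccc}
$B$ & $\{0,2,4,6\}$ & $\{0,2,3,4,6\}$ & $\{0,2,4,5\}$ & $\{0,3\}$ & $\{0,2,3,5\}$\\ \hline
$\mu(B)$ & 0 & 0 & 0 & 1 & 1\\
run length & 0 & 1 & 2 & 0 & 1
\end{tabular}
\end{center}

\paragraph{Factors and Cardinality Constraints}
An instance of \GF\ is a loopless multigraph $G=(V,E)$ with a list $B_v$ for each
vertex $v$. For $F\subseteq E$, let $d_F(v)$ be the number of edges of $F$ at $v$.
The question is whether there is a \emph{factor}, that is, a set $F$ with
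$d_F(v)\in B_v$ for all $v$. The parameter is $k=\sum_v\mu(B_v)$. If no list has a
long hole, then one can find a factor, or decide that there is none, in polynomial
time~\cite{Cornuejols88}.

An \EGC\ constraint is \emph{consistent} if its variables can take values from
their domains so that the number of occurrences of each value $v$ belongs to $B_v$.
This is \GF\ on the graph that joins each variable to the values in its domain,
with the list $\{1\}$ on the variables.

We use the following encoding of a CNF formula $\psi$ by an \EGC\ constraint
$C_\psi$, a variant of the one in~\cite{Quimper04}. There is a value $v_\lambda$ for
each literal $\lambda$ and a value $w_c$ for each clause $c$. Each Boolean variable
$y$ gives a variable with domain $\{v_y,v_{\neg y}\}$. Each occurrence of a literal
$\lambda$ in a clause $c$ gives a variable with domain $\{w_c,v_{\neg\lambda}\}$.
The list of $w_c$ is $\{1,\dots,|c|\}$. The list of $v_\lambda$ is
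$\{0,n_\lambda\}$, where $n_\lambda$ is the number of domains that contain
$v_\lambda$. Exactly one of $v_y,v_{\neg y}$ is used in a solution, and we regard
its literal as true. The variable of an occurrence takes $w_c$ if and only if its
literal is true. Hence the solutions of $C_\psi$ correspond to the satisfying
assignments of $\psi$. All lists of $C_\psi$ have run length $0$.

\paragraph{Matchings}
We refer to~\cite{LP86} for this paragraph and the next. The \emph{deficiency}
$\df(H)$ of a graph $H$ is the number of nodes exposed by a maximum matching. For
every node set $A$, the graph $H-A$ has at most $|A|+\df(H)$ odd components. If
equality holds, $A$ is a \emph{barrier}. In that case every maximum matching $M$
matches the nodes of $A$ into distinct odd components. Each remaining odd component
contains exactly one exposed node and is left by no edge of $M$, and there are no
further exposed nodes. By the Gallai--Edmonds theorem, one can compute in polynomial
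time a barrier whose odd components are \emph{factor-critical}: deleting any one
node from such a component leaves a graph with a perfect matching.

\paragraph{Tutte Matrices}
A skew-symmetric matrix indexed by the nodes of $H$ \emph{fits} $H$ if all its
nonzero entries correspond to edges. The \emph{Tutte matrix} is the fitting matrix
with a separate indeterminate for every edge. We write $T[X]$ for the principal
submatrix of $T$ on $X$, and $T-X$ for the one on the complement of $X$. Vectors are
padded with zeros where necessary. The Pfaffian of a matrix of odd order is $0$.
\begin{itemize}
\item[(T1)] A matrix that fits $H$ has nullity at least $\df(H)$. Equality holds
for the Tutte matrix.
\item[(T2)] Suppose that a matrix fits $H$ and has nullity $\df(H)$. If the
coordinates in a node set $S$ are linearly independent functions on its null space,
then some maximum matching exposes $S$. For the Tutte matrix the converse holds too.
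\item[(T3)] If $T$ has an inverse $\Gamma$, then $w\mapsto\Gamma w$ maps the null
space of $\Gamma[X]$ bijectively onto the null space of $T-X$.
\end{itemize}
To see (T2), extend $S$ to a set of $\df(H)$ independent coordinates. The other
columns form a column basis, and the principal submatrix of a skew-symmetric matrix
on a column basis is nonsingular. Conversely, the nodes covered by a maximum
matching index a nonsingular submatrix of the Tutte matrix, so no nonzero null
vector vanishes on all exposed nodes.

\section{Lists with Short Runs}

Throughout this section $r\ge0$ is fixed, and we are given an instance of \GF\ whose
lists have run length at most $r$.

We first bring the instance into a normal form. Intersect each $B_v$ with
$[0,\deg v]$, and reject if a list becomes empty. If $a=\min B_v<b=\max B_v$, join
$v$ by $b-a$ parallel edges to a new vertex with list $\{b-x: x\in B_v\}$, and give
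$v$ the list $\{b\}$. Doing this once for each original vertex gives an equivalent
instance, and it increases neither $k$ nor the run length. Now every list $B_v$ is a
singleton or contains both $0$ and $\deg v$.

For each vertex $v$, fix a parity that is shared by exactly $\mu(B_v)$ missing
values of $B_v$. If $B_v$ is plain, take the parity of its elements. Integers of
this parity are \emph{regular} for $v$, and the others are \emph{irregular}. Thus
$k$ is the total number of missing regular values. A vertex $v$ is \emph{rigid} if
$|B_v|=1$, a \emph{terminal} if $\mu(B_v)>0$, and \emph{flexible} otherwise. There
are at most $k$ terminals, and their lists are not plain. The list of a flexible
vertex $v$ contains every regular integer in $[0,\deg v]$.

Cutting $B_v$ at its missing regular values gives at most $\mu(B_v)+1$ lists without
long holes. Hence $2^k$ calls to Cornu\'ejols' algorithm solve the instance. This
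takes polynomial time if the size of the instance is at least $2^k$. So we assume
that its size is less than $2^k$, and in particular that $k\ge1$.

A \emph{reference} is a set $F_0\subseteq E$ such that each degree
$d_0(v):=d_{F_0}(v)$ is an element of $B_v$ or a missing regular value of $B_v$. One
call to Cornu\'ejols' algorithm finds a reference or shows that there is no factor.
We fix a reference and put
\[
  \Delta=(4k+1)(2r+4),\qquad m=|E|+\Delta .
\]

\paragraph{The Matching Model}
We define a graph $H$, whose vertices we call \emph{nodes}. Each edge $e=uv$ of $G$
gives two adjacent nodes $e_u,e_v$. Each vertex $v$ gives $m$ \emph{positive ports}
and $d_0(v)+m$ \emph{helpers}. Of these helpers, $m$ are called \emph{negative
ports}. Every helper of $v$ is adjacent to all positive ports of $v$ and to all
nodes $e_v$.

Let $P_v$ be the set of all $2m$ ports of $v$. For a set $Y$ of ports, let
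$\sigma_v(Y)$ be the number of positive ports minus the number of negative ports in
$Y\cap P_v$. We read $e\in F$ as ``$e_u$ and $e_v$ are matched to helpers''.
Counting helpers then gives the following.

\begin{property}\label{prop:model}
For a set $Y$ of ports, $H-Y$ has a perfect matching if and only if there is a set
$F\subseteq E$ with $d_F(v)=d_0(v)+\sigma_v(Y)$ for all $v$. In particular, $H$ has
a perfect matching.
\end{property}

A \emph{side} is the set of all ports of one sign of one flexible vertex. We obtain
$H^+$ from $H$ by adding a \emph{step edge} between any two ports in the same side.
For flexible $v$, the set $P_v$ is then a clique of $H^+$. The \emph{shift} of a
matching $M$ of $H^+$ at $v$ is
\[
  s_M(v)=\sigma_v(\{\text{ports not covered by } M\cap E(H)\}).
\]
To \emph{pair up} a set of exposed ports of a flexible vertex means to add a maximum
matching of the clique on these ports. This changes no shift, because an edge of $H$
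inside $P_v$ joins ports of opposite signs.

Let $P_T$ consist of $\Delta$ positive and $\Delta$ negative ports of each terminal.
Let $Q$ consist of one positive port of each flexible vertex $v$ for which $d_0(v)$
is irregular. Put $P=P_T\cup Q$. A \emph{query} is a set $X$ with
$Q\subseteq X\subseteq P$. It is \emph{feasible} if some $F\subseteq E$ satisfies
$d_F(t)=d_0(t)+\sigma_t(X)$ for all terminals $t$, and $d_F(v)\in B_v$ for all other
vertices $v$. We say that such an $F$ \emph{answers} $X$.

A matching $M$ of $H^+-X$ is \emph{admissible} if the nodes of $H^+-X$ that it
exposes are ports of distinct flexible vertices, and each of these vertices $v$
satisfies $d_0(v)+s_M(v)\in B_v$. We denote the set of these vertices by $W(M)$.

\begin{lemma}\label{lem:admissible}
Let $X$ be a query.
\begin{itemize}
\item[(a)] The degree vectors of the sets that answer $X$ are exactly the vectors
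$d_0+s_M$ for admissible matchings $M$ of $H^+-X$. Here $W(M)$ is the set of
flexible vertices of irregular degree.
\item[(b)] If an admissible matching $M$ is not maximum, then one can compute in
polynomial time an admissible matching $M'$ with $W(M')\subsetneq W(M)$.
\end{itemize}
Hence $X$ is feasible if and only if $H^+-X$ has an admissible maximum matching.
\end{lemma}

\begin{proof}
(a) If $M$ is admissible, Property~\ref{prop:model} applied to $M\cap E(H)$ gives a
set $F$ with $d_F=d_0+s_M$. Step edges cover an even number of ports of each vertex.
By the choice of $Q$, a flexible vertex therefore has regular degree exactly when it
has no exposed port. Regular degrees are allowed, so $F$ answers $X$.

Conversely, let $F$ answer $X$. Extend $X$ by ports of flexible vertices to a set
$Y$ with $\sigma_v(Y)=d_F(v)-d_0(v)$ for all $v$. Take a perfect matching of $H-Y$,
and pair up $(Y\setminus X)\cap P_v$ for each flexible $v$.

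(b) Let $a_0,a_1,\dots$ be an augmenting path, where $a_0$ is a port of $w\in W(M)$.
If some $a_{2i}$ is a port of a vertex $w'\in W(M)\setminus\{w\}$, cut the path at
the first such node and append the exposed port of $w'$. In either case we have an
augmenting path between ports of two vertices of $W(M)$. Every edge of the path has
an end of even index, so the path contains no step edge of a third vertex of $W(M)$.
Augmenting thus removes two vertices from $W(M)$ and preserves the shifts of the
others.
\end{proof}

\subsection{Kernelization Algorithm}

The algorithm begins with two rules that make $Q$ small. The reference answers the
query $Q$. So $H^+-Q$ has an admissible matching $M_0$ all of whose shifts are $0$.

\begin{description}
\item[\RedRef:] While $M_0$ is not maximum, use Lemma~\ref{lem:admissible} to obtain
a reference with fewer flexible vertices of irregular degree, and rebuild the
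matching model.

\item[\RedFill:] Compute a barrier $A$ of $H^+-Q$ with factor-critical odd
components. Call an odd component \emph{clean} if it contains no node of $P_T$. Let
$J$ be the bipartite graph of adjacencies between $A$ and the clean components.
Extend the matching of $J$ induced by $M_0$ to a maximum matching $N$, using
augmenting paths. For $v\in W(M_0)$, let $K_v$ be the odd component that contains
the exposed port of $v$. Whenever $K_v$ is clean and is not covered by $N$, replace
$B_v$ by $\{0,1,\dots,\deg v\}$, declare the parity of $d_0(v)$ regular, and remove
the port of $v$ from $Q$.
\end{description}

From now on $P$ and $Q$ denote the sets after these rules, and $p=|P|$. Let $U$ be
the set of flexible vertices that have no port in $Q$. Put
\[
  q=2r+7,\qquad \ell=2(2p+q)^2+p .
\]
For each $v\in U$, fix two ports in each of its two sides, and call these four ports
the \emph{hinges} of $v$. To \emph{close} $v$ means to delete all its step edges
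except the two that join hinges. For $R\subseteq U$, let $H_R$ be the graph obtained
from $H^+$ by closing the vertices of $R$.

A \emph{test} is a pair $(v,j)$ such that $v\in U$, $j$ is odd, $|j|\le2r+3$, and
$d_0(v)+j\in B_v$. For each test fix a set $Y_{v,j}\subseteq P_v$ that consists of
the four hinges and $|j|$ further ports with the sign of $j$. Thus
$\sigma_v(Y_{v,j})=j$ and $|Y_{v,j}|\le q$.

The algorithm now performs $30p(\ell+1)$ independent \emph{rounds}. In each round it
forms a set $R$ by picking every vertex of $U$ independently with probability
$1/(\ell+1)$. Let $T$ be the Tutte matrix of $H_R$, over the field $\FF$ of rational
functions with rational coefficients, with the nodes of $P$ ordered first. As $H_R$
contains $H$, this matrix has an inverse $\Gamma$. Let $\Gamma^0$ be $\Gamma$ with
its $P\times P$ block replaced by zeros. For a node $a$ and a node set $Y$ disjoint
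from $P$, put
\[
  \alpha_a=(\Gamma_{ax})_{x\in P},\qquad
  \beta(Y)=\bigl(\Pf\Gamma^0[S\cup Y]\bigr)_{S\subseteq P,\ |S|\le q}.
\]
We write $\alpha_a\wedge\alpha_b$ for the $p\times p$ matrix
$\alpha_a\alpha_b^{\top}-\alpha_b\alpha_a^{\top}$. The round marks vertices by two
rules.

\begin{description}
\item[\MarkStep:] Choose a maximal linearly independent subfamily of the matrices
$\alpha_a\wedge\alpha_b$, where $a,b\in P_v$ and $v\in U$. Mark the vertices $v$
that contribute to it.
\item[\MarkShift:] Choose a maximal linearly independent subfamily of the vectors
$\beta(Y_{v,j})$, where $(v,j)$ is a test and $v\in R$. Mark the vertices $v$ that
contribute to it.
\end{description}

To carry out a round in polynomial time, we substitute random integers for the
indeterminates, and we skip the round if $T$ becomes singular. The round is
\emph{sound} if $T$ stays nonsingular and both families keep their rank. In a sound
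round the chosen subfamilies are also maximal independent subfamilies over $\FF$.
All minors involved are quotients of polynomials of polynomial degree. By the
Schwartz--Zippel lemma, a range of polynomial size therefore makes a round sound
with probability at least $19/20$, for every $R$.

After the last round the algorithm applies one more rule.

\begin{description}
\item[\RedPar:] For every unmarked $v\in U$, delete the irregular values from $B_v$.
\end{description}

The lists of these vertices become plain. Finally, the algorithm replaces the part
of the instance with plain lists by a matrix, as described in the proof of
Theorem~\ref{thm:kernel}.

\subsection{Correctness and Kernel Size}

The first lemma explains the choice of $\Delta$. It holds for any lists of run
length at most $r$ with at most $k$ missing regular values in total, and for any
reference for these lists. So it remains available after each rule.

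\begin{lemma}\label{lem:proximity}
If there is a factor, then there is a factor $F$ with $|d_F(v)-d_0(v)|\le\Delta$ for
every vertex $v$ whose list is not plain.
\end{lemma}

\begin{proof}
Let $F_1$ be a factor. At each vertex, pair as many edges of $F_1\setminus F_0$ with
edges of $F_0\setminus F_1$ as possible. This splits the symmetric difference into
closed and open alternating trails, and the open trails have exactly
$|d_{F_1}(v)-d_0(v)|$ ends at $v$. Switching an open trail makes two \emph{moves},
one for each end. A move changes the degree of the vertex $v$ at that end by one
unit towards $d_{F_1}(v)$. No other degree changes.

Start from $F_0$. While the degree of some vertex $u$ is not in $B_u$, switch an
unused open trail with an end at $u$. Such a trail exists because
$d_{F_1}(u)\in B_u$. Regard the move at this end as the first move of the switch.
The process ends with a factor $F$, and the degree of each $v$ stays in
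$[\min B_v,\max B_v]$ throughout.

Define a potential as follows. Count $1$ for each vertex whose current degree is a
missing irregular value. Count $2$ for each missing regular value of a vertex $v$
that lies between its current degree and $d_{F_1}(v)$, inclusive. Initially the
potential is at most $2k$. A first move leaves a missing value and lowers the
potential by at least $1$. A second move raises it by at most $1$, and does not raise
it if it arrives at an element of the list. So at most $2k$ second moves arrive at an
element of a list. A first move that arrives at an irregular value leaves a missing
regular value, and this happens at most $k$ times.

Call a value \emph{special} for $v$ if it is an irregular element of $B_v$ or a
missing regular value of $B_v$. We have shown that the degree of $v$ arrives at no
more than $3k+k$ special values. If $B_v$ is not plain, then any $2r+4$ consecutive
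integers in $[\min B_v,\max B_v]$ include a special value, since otherwise the run
length would exceed $r$. Hence $v$ makes fewer than $(4k+1)(2r+4)$ moves.
\end{proof}

Thus a factor exists if and only if some feasible query $X$ satisfies
$d_0(t)+\sigma_t(X)\in B_t$ for all terminals $t$.

Next we show that the vertices with an exposed port can be treated independently of
each other.

\begin{property}\label{prop:barrier}
Let $A$ be a barrier of $H^+-X$. Let $M$ be a maximum matching that exposes a port
of a flexible vertex $v$, and let $K$ be the odd component containing this port.
\begin{itemize}
\item[(a)] The ports of $v$ outside $K\cup X$ lie in $A$, and $M$ covers them by
edges of $H$.
\item[(b)] Replacing $M$ inside $K$ by any matching that exposes one node of $K$
gives a maximum matching. This changes the shift of no other flexible vertex that
has a port exposed by $M$.
\end{itemize}
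\end{property}

\noindent
Indeed, a clique meets at most one component of $H^+-X-A$. So the ports in (a) lie
in $A$, and they are matched into components that contain no port of $v$. Likewise,
any other vertex with an exposed port has that port in another component, so it has
no port in $K$.

\begin{lemma}\label{lem:fill}
\RedFill\ yields an equivalent instance, and afterwards $p\le6k\Delta$.
\end{lemma}

\begin{proof}
At most $|P_T|$ odd components are not clean. So the matching of $J$ induced by
$M_0$ misses at most $|P_T|$ nodes of $A$, and at most $|P_T|$ augmentations take
place. Each of them covers one new component. Hence at most $2|P_T|$ ports remain in
$Q$, and $p\le3|P_T|\le6k\Delta$.

For the equivalence, we use the enlarged lists together with the old parities and
the old set $Q$. This is legitimate because the enlarged lists have no missing
values. It suffices to show that a query $X$ that is feasible for the enlarged lists
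is feasible for the original ones.

Let $\mathcal D$ be the set of clean components that can be reached in $J$ by an
$N$-alternating path from a component not covered by $N$. Let $A'\subseteq A$ be the
set of their neighbors. As $N$ is maximum, it matches $A'$ into $\mathcal D$. Let
$H'$ arise from $H^+-X$ by deleting $A'$ and the components in $\mathcal D$, and let
$A''$ be a barrier of $H'$. The components in $\mathcal D$ are factor-critical and
avoid $X$. So $H^+-X$ has a matching that exposes
$|\mathcal D|-|A'\setminus X|+\df(H')$ nodes. It follows that
$(A'\setminus X)\cup A''$ is a barrier of $H^+-X$, and every member of $\mathcal D$
is one of its odd components.

Let $M$ be a maximum matching of $H^+-X$ that is admissible for the enlarged lists.
Suppose that $v\in W(M)$ has an enlarged list. Then $K_v\in\mathcal D$ and
$P_v\setminus Q\subseteq K_v\cup A'$, so the exposed port of $v$ lies in $K_v$.
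Replace $M$ inside $K_v$ by $M_0$. By Property~\ref{prop:barrier}(a), applied to $M$
and to $M_0$, the shift at $v$ becomes $s_{M_0}(v)=0$, which the original list
allows. By Property~\ref{prop:barrier}(b), we can do this for all such $v$ in turn.
The result is admissible for the original lists.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $M$ and $M'$ be maximum matchings of $H^+-X$ that both expose a port of a
flexible vertex $v$. Let $j$ lie between $s_M(v)$ and $s_{M'}(v)$, inclusive, and
have the same parity as they do. Then there is a maximum matching that exposes a
port of $v$ and has shift $j$ at $v$, that exposes the same nodes as $M$ outside
$P_v$, and that has the same shift as $M$ at every other flexible vertex with an
exposed port.
\end{lemma}

\begin{proof}
Fix a barrier. The two exposed ports of $v$ lie in the same odd component $K$.
Restrict $M$ and $M'$ to $K$ and delete the step edges of $v$. The resulting
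matchings of $K$ expose sets $Y,Y'\subseteq P_v$. By Property~\ref{prop:barrier}(a),
$s_M(v)=\sigma_v(X\cup Y)$ and $s_{M'}(v)=\sigma_v(X\cup Y')$.

Starting from the first matching, switch the paths of their symmetric difference one
at a time. Each switch changes the exposed set in two ports of $v$, and so it changes
$\sigma_v$ by $0$ or $\pm2$. At some stage the exposed set $Y''$ satisfies
$\sigma_v(X\cup Y'')=j$. Pair up $Y''$ and apply Property~\ref{prop:barrier}(b).
\end{proof}

The next lemma shows that a matching survives the closing of almost all vertices.
Call a vertex \emph{busy} in a matching if one of its sides contains two or more
edges of the matching.

\begin{lemma}\label{lem:busy}
Let $H'$ be $H^+$, or $H^+$ without the step edges of one vertex, and let $Y$ be a
set of ports. If $H'-Y$ has a perfect matching, then it has one with at most $|Y|^2$
busy vertices.
\end{lemma}

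\begin{proof}
Let $M$ be a perfect matching of $H'-Y$ with the fewest step edges, and let
$M^\circ$ be a perfect matching of $H$. Their symmetric difference consists of
cycles and $|Y|/2$ paths. By minimality, the cycles contain no step edge. The paths
are $M^\circ$-alternating, they begin and end with edges of $M^\circ$, and their set
of ends is $Y$. Conversely, every family of disjoint paths with these properties
yields a perfect matching of $H'-Y$ whose step edges are those on the paths.

Suppose that a path contains two step edges $ab$ and $cd$ of the same side, in this
order. Then we can replace its part from $a$ to $d$ by the edge $ad$. Next suppose
that two paths both have step edges in each of two sides. On both paths delete these
two edges and the part between them. Then join the two loose ends in each of the two
sides by a step edge. Both operations reduce the number of step edges, so neither
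applies. Hence a side with two edges of $M$ is shared by two paths, and two paths
share at most one side.
\end{proof}

The ports in a side are interchangeable in $H^+$. Hence, if $u\in U$ is not busy and
has no port in $Y$, we may assume that the step edges used at $u$ join hinges. We
use this without further mention.

We now come to the two main lemmas. Fix a query $X$, an admissible maximum matching
$M$ of $H^+-X$, and a vertex $v\in W(M)\cap U$. Put $\delta=\df(H^+-X)=|W(M)|$. Since
$H$ has a perfect matching, $\delta\le p$. Call $v$ \emph{near} if some maximum
matching of $H^+-X$ exposes a port of $v$ and has a shift of absolute value at most
$3$ at $v$. A round \emph{separates $v$ from} a vertex set $I$ if it is sound,
$v\in R$, and $I\cap R=\emptyset$.

\begin{lemma}\label{lem:far}
If $v$ is not near, then there is a set $I\not\ni v$ of at most $\ell$ vertices such
that every round that separates $v$ from $I$ marks $v$.
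\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:busy} to $H^+$ and to the set consisting of $X$ and the nodes
exposed by $M$. Let $I$ consist of the busy vertices of the resulting matching and
the vertices of $W(M)$, except $v$. Consider a round that separates $v$ from $I$.
Then $H_{R\setminus\{v\}}-X$ has deficiency $\delta$, and one of its maximum
matchings exposes a port of $v$. By (T1) and (T2), the null space of its Tutte matrix
has dimension $\delta$ and contains a vector that does not vanish on $P_v$.

Let $\NN$ be the null space of $T-X$, where $T$ is the Tutte matrix of $H_R$. Let
$\NN_0$ be the subspace of its vectors that vanish on $P_v$. These vectors remain
null vectors when edges are added inside $P_v$. Therefore $\dim\NN_0\le\delta-1$.

The space $\NN/\NN_0$ embeds in $\FF^{P_v}$. So there is a skew-symmetric matrix
$D$, supported on $P_v\times P_v$, such that the form $z^\top Dz'$ has a radical of
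dimension at most $1$ on $\NN/\NN_0$. Its radical $\NN_1$ on $\NN$ then satisfies
$\dim\NN_1\le\dim\NN_0+1\le\delta$.

Suppose that \MarkStep\ does not mark $v$. By (T3), any $z,z'\in\NN$ can be written
as $z=\Gamma w$ and $z'=\Gamma w'$ with $w,w'\in\FF^P$. Then
\[
  z_az'_b-z_bz'_a=w^\top(\alpha_a\wedge\alpha_b)\,w' .
\]
The matrices $\alpha_a\wedge\alpha_b$ of $v$ are linear combinations of those of
other vertices. Hence the same form on $\NN$ is given by a skew-symmetric matrix $D'$
that is supported on the blocks $P_u\times P_u$ with $u\in U\setminus\{v\}$.

Let $\xi$ be a new indeterminate. The matrix $T_\xi=(T-X)+\xi D'$ fits the graph
$H_{\{v\}}-X$. By (T1), its nullity over $\FF(\xi)$ is at least
$\df(H_{\{v\}}-X)\ge\delta$. Its null space has a basis of polynomial vectors with
linearly independent constant terms, because the polynomial null vectors form a
direct summand of a free $\FF[\xi]$-module. Let $z(\xi)$ be a vector of this basis.
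Clearly $z(0)\in\NN$. For every $z'\in\NN$ we have
$0=z'^\top T_\xi\,z(\xi)=\xi\,z'^\top D'z(\xi)$, and so $z(0)\in\NN_1$.

It follows that the nullity of $T_\xi$ and the deficiency of $H_{\{v\}}-X$ both equal
$\delta$. As $\dim\NN_0<\delta$, some null vector of $T_\xi$ is nonzero at a port of
$v$. By (T2), a maximum matching of $H_{\{v\}}-X$ exposes this port. This matching is
also maximum in $H^+-X$, so it exposes no other node of the clique $P_v$. It uses at
most one step edge in each side of $v$. Thus $v$ is near, a contradiction.
\end{proof}

\begin{lemma}\label{lem:near}
If $v$ is near, then there is a set $I\not\ni v$ of at most $\ell$ vertices with the
following property. Every round that separates $v$ from $I$ marks a vertex $u$,
possibly $u=v$, such that $H^+-X$ has an admissible maximum matching $M^*$ with
$W(M^*)=(W(M)\setminus\{v\})\cup\{u\}$.
\end{lemma}

\begin{proof}
The shift $s_M(v)$ is odd. Since $B_v$ contains $d_0(v)$ and $d_0(v)+s_M(v)$, it is
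not plain. If $s_M(v)>2r+3$, then the bound on the run length gives some
$j\in\{3,5,\dots,2r+3\}$ with $d_0(v)+j\in B_v$. The case $s_M(v)<-(2r+3)$ is
symmetric. As $v$ is near, Lemma~\ref{lem:swap} lets us assume that $s_M(v)=j$ for a
test $(v,j)$. Let $Z$ be the set of the $\delta-1$ nodes outside $P_v$ that $M$
exposes. The same lemma gives a maximum matching that exposes $Z$ and a port of $v$,
and that has a shift $j'\in\{\pm1,\pm3\}$ at $v$.

Let $Y'$ consist of $|j'|$ ports of $v$ with the sign of $j'$, including two hinges
if $|j'|=3$. Let $H'$ be $H^+$ without the step edges of $v$. In each of our two
matchings, keep the step edges of the vertices other than $v$, and choose the edges
of $H$ anew by Property~\ref{prop:model}. This shows that
$H'-(X\cup Z\cup Y_{v,j})$ and $H'-(X\cup Z\cup Y')$ have perfect matchings. Apply
Lemma~\ref{lem:busy} to both. Let $I$ consist of the busy vertices of the two
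resulting matchings and the vertices of $W(M)$, except $v$. Then $|I|\le\ell$.

Consider a round that separates $v$ from $I$. The first matching lies in $H_R$. By
(T1) and (T3), the matrix $\Gamma[X\cup Z\cup Y_{v,j}]$ is therefore nonsingular. The
second matching, together with the edge between the two hinges in $Y'$ if $|j'|=3$,
shows that $\df(H_R-X)=\delta$.

View $\Gamma$ as an alternating form, and let $\NN\subseteq\FF^X$ be the null space
of $\Gamma[X]$. It has dimension $\delta$. Each node $a\notin X$ defines a linear
function $w\mapsto(\Gamma w)_a$ on $\NN$. A maximum matching of $H_R-X$ is maximum in
$H^+-X$, so it exposes at most one port of each $u\in U$. By (T2) and (T3),
\begin{equation}\label{eq:rankone}
\text{the functions of the ports of any one $u\in U$ span a space of dimension at most $1$.}
\end{equation}
The functions of the nodes in $Z\cup Y_{v,j}$ have no common zero in $\NN$ other
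than $0$, since $\Gamma[X\cup Z\cup Y_{v,j}]$ is nonsingular. By~\eqref{eq:rankone},
the $\delta-1$ functions of $Z$ are thus linearly independent. Let $w_1$ span the
space of their common zeros in $\NN$, and let $C$ be a complement of $\NN$ in
$\FF^X$. The following claim eliminates the set $Z$, which the algorithm does not
know.

\begin{claim}\label{cl:eliminate}
Let $u\in R$ and $Y\subseteq P_u$. The form $\Gamma$ is nondegenerate on
$\FF^{X\cup Z\cup Y}$ if and only if it is nondegenerate on
$C\oplus\FF w_1\oplus\FF^Y$.
\end{claim}

\begin{proof}
The set $Y$ is disjoint from $X\cup Z$. If $w_1$ is orthogonal to $\FF^Y$, then it
lies in the radical of both spaces. Otherwise, the vectors of $\FF^Y$ orthogonal to
$w_1$ form a hyperplane $L$. By~\eqref{eq:rankone}, $L$ is orthogonal to all of
$\NN$.

We use a standard fact. Suppose that an alternating form on a space vanishes on a
subspace $\mathcal S$ that meets the radical trivially. Then the form is
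nondegenerate if and only if the induced form on $\mathcal S^\perp/\mathcal S$ is
nondegenerate.

In the first space take $\mathcal S=\NN$. Then $\mathcal S^\perp$ has codimension
$\delta$ and contains $\FF^X\oplus L$, so it equals $\FF^X\oplus L$. In the second
space take $\mathcal S=\FF w_1$. Then $\mathcal S^\perp=C\oplus\FF w_1\oplus L$. In
both cases the quotient is $C\oplus L$ with the form $\Gamma$.
\end{proof}

Fix a basis of $C\oplus\FF w_1$. Let $\varphi(Y)$ be the Pfaffian of the Gram matrix
of this basis followed by the unit vectors of $Y$. The Pfaffian of a Gram matrix is
multilinear and alternating in the vectors. Hence
\[
  \varphi(Y)=\sum_{X'\subseteq X}c_{X'}\,\Pf\Gamma[X'\cup Y],
\]
with coefficients $c_{X'}$ that do not depend on $Y$. Group the terms of
$\Pf\Gamma[X'\cup Y]$ by the set $S$ of nodes of $X'$ that are paired with nodes of
$Y$. For $|Y|\le q$ this gives
\[
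  \Pf\Gamma[X'\cup Y]=\sum_{S\subseteq X',\ |S|\le q}
  \pm\Pf\Gamma[X'\setminus S]\cdot\Pf\Gamma^0[S\cup Y].
\]
The signs depend only on $X'$ and $S$, because the nodes of $P$ come first. So
$\varphi(Y)$ is a fixed linear function of $\beta(Y)$.

By Claim~\ref{cl:eliminate}, $\varphi(Y_{v,j})\ne0$. Therefore
$\varphi(Y_{u,i})\neq0$ for some test $(u,i)$ chosen by \MarkShift. By the claim,
(T3), and (T1), the graph $H_R-(X\cup Z\cup Y_{u,i})$ has a perfect matching. It uses
no step edge of $u$, since $u$ is closed and its hinges are deleted. Pairing up
$Y_{u,i}$ gives a maximum matching of $H^+-X$ that exposes $Z$ and one port of $u$,
and that has shift $i$ at $u$. Finally, for each $w\in W(M)\setminus\{v\}$ in turn,
use Lemma~\ref{lem:swap} to restore the shift $s_M(w)$. The resulting matching $M^*$
is admissible.
\end{proof}

\begin{lemma}\label{lem:parity}
If there is a factor before \RedPar, then with probability at least $9/10$ there is
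one afterwards. The rule creates no new factors, and it leaves $O(k^{4r+20})$ lists
that are not plain.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:proximity}, there is a feasible query $X$ that gives all terminals
allowed degrees. During the rounds we maintain an admissible maximum matching $M$ of
$H^+-X$. Suppose that $W(M)\cap U$ contains an unmarked vertex $v$. Let $I$ be the
set from Lemma~\ref{lem:far} or Lemma~\ref{lem:near}. The next round separates $v$
from $I$ with probability at least
\[
  \frac{19}{20}\cdot\frac1{\ell+1}\Bigl(1-\frac1{\ell+1}\Bigr)^{\ell}
  \ge\frac1{3(\ell+1)} .
\]
In that event the number of unmarked vertices in $W(M)\cap U$ drops, after we replace
$M$ by $M^*$ if $v$ is near. This number is initially at most $p$. So the expected
number of rounds until it reaches $0$ is at most $3p(\ell+1)$. By Markov's
inequality, $30p(\ell+1)$ rounds suffice with probability at least $9/10$.
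Lemma~\ref{lem:admissible}(a) then gives a factor in which every unmarked vertex of
$U$ has regular degree.

The rule only shrinks lists, so it creates no factors. By Lemma~\ref{lem:fill},
$p=O(k^2)$, so there are $O(k^6)$ rounds. Each of them, sound or not, marks at most
$p^2+(p+1)^q=O(k^{4r+14})$ vertices. A list that is not plain belongs to a marked
vertex, to a terminal, or to a vertex with a port in $Q$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:kernel}
There is a constant $c$ such that the following holds for every fixed $r\ge0$.
Restricted to lists of run length at most $r$, both \GF\ and the consistency problem
for \EGC\ constraints have a randomized kernel of size $O(k^{c(r+1)})$, where
$k=\sum_v\mu(B_v)$. The kernel never maps a no-instance to a yes-instance.
\end{theorem}

\begin{proof}
Apply the rules. Let $V^*$ be the set of vertices whose lists are now not plain. Let
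$P^*$ consist of $\Delta$ positive and $\Delta$ negative ports of each vertex of
$V^*$. Let $H^*$ be $H$ together with the step edges of the non-rigid vertices outside
$V^*$. The list of such a vertex $v$ consists of all integers in $[0,\deg v]$ with
the parity of $d_0(v)$.

Call $Y\subseteq P^*$ \emph{allowed} if $d_0(v)+\sigma_v(Y)\in B_v$ for all
$v\in V^*$. By Lemma~\ref{lem:proximity} and Property~\ref{prop:model}, the reduced
instance has a factor if and only if $H^*-Y$ has a perfect matching for some allowed
set $Y$.

Let $h$ be the number of nodes of $H^*$, and choose a prime between $10h$ and $20h$.
Substitute random elements of the corresponding prime field into the Tutte matrix of
$H^*$. If the result is singular, output a no-instance. Otherwise let $\Gamma^*$ be
its inverse. If $\Gamma^*[Y]$ is nonsingular, then $H^*-Y$ has a perfect matching, by
(T3) and (T1). Conversely, fix a set $Y$ such that $H^*-Y$ has a perfect matching. The
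product of the Pfaffians of the Tutte matrices of $H^*$ and $H^*-Y$ is a nonzero
polynomial of degree at most $h$. So with probability at least $9/10$, the matrix
$\Gamma^*$ exists and $\Gamma^*[Y]$ is nonsingular.

We keep only the matrix $\Gamma^*[P^*]$ and, for each $v\in V^*$, the set of
$j\in[-\Delta,\Delta]$ with $d_0(v)+j\in B_v$. The instance has size less than $2^k$,
so a field element takes $O(k)$ bits. By Lemma~\ref{lem:parity},
$|P^*|=O(k^{4r+21})$. Hence these data take $O(k^{8r+43})$ bits.

Deciding from such data whether $\Gamma^*[Y]$ is nonsingular for some allowed $Y$ is
a problem in $\NP$ that does not depend on $r$. The Cook--Levin reduction turns the
data into an equivalent CNF formula $\psi$ of polynomially related size. We output
$C_\psi$. It is an \EGC\ constraint, and thus also a \GF\ instance, with lists of run
length $0$. A no-instance always gives a no-instance. A yes-instance gives a
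yes-instance with probability at least $4/5$.
\end{proof}

\begin{corollary}\label{cor:special}
Parameterized by the total length of the long holes, \GF\ and the consistency problem
for \EGC\ constraints have a randomized polynomial kernel in each of the following
cases:
\begin{itemize}
\item[(a)] every list has at most one hole;
\item[(b)] every list is a subset of $\{0,1,2,3,4\}$.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases the run length is at most $1$, and a list without a long hole has
$\mu=0$. If a list has a long hole, then this is its only hole, and so $\mu$ is at
most the length of this hole.
\end{proof}

\section{Lists with Long Runs}

The bound on the run length was needed to keep the tests small. We now show that this
reflects a real obstacle. Values with the list $\{0,2,\dots,2r,2r+1\}$ add nothing to
the parameter, yet they can store an arbitrary relation of arity $2r+1$.

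\begin{theorem}\label{thm:lower}
Let $r\ge0$ and $\varepsilon>0$. Unless $\NP\subseteq\coNPp$, the consistency problem
for \EGC\ constraints with lists of run length at most $r$ has no randomized
compression of size $O(k^{2r+1-\varepsilon})$. This also holds if the parameter is
the total length of the long holes.
\end{theorem}

\begin{proof}
We use Drucker's theorem~\cite{Drucker15}, in the form given
in~\cite[Theorem~1]{Dell16}. Suppose that a randomized polynomial-time algorithm maps
any $t$ instances of length $n$ of a language $L$ to an instance of some fixed
language, of size $t^{1-\eta}n^{O(1)}$ for a constant $\eta>0$. Suppose further that,
with probability at least $2/3$, the output is a yes-instance exactly when some input
is. Then $L\in\coNPp$.

Put $d=2r+1$. Let $t$ formulas in 3-CNF be given, each of length $n$. We may assume
that they use the variables $y_1,\dots,y_n$. Put $s=\lceil t^{1/d}\rceil$. By
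repeating formulas, we may index them as $\phi_i$ with
$i=(i_1,\dots,i_d)\in\{1,\dots,s\}^d$. Let $\mathcal C$ be the set of all $O(n^3)$
clauses with at most three literals over $y_1,\dots,y_n$.

Introduce Boolean variables $z_{j,a}$ and $g_{c,j,a}$ for $1\le j\le d$,
$1\le a\le s$, and $c\in\mathcal C$. Let $\psi$ be a CNF formula that expresses two
conditions:
\begin{itemize}
\item[(1)] for each $j$, exactly one variable $z_{j,a}$ is true;
\item[(2)] $g_{c,j,a}$ is true if and only if $z_{j,a}$ is true and $y$ falsifies
$c$.
\end{itemize}
With auxiliary variables for the partial disjunctions in (1), $\psi$ has size
$O(sn^3)$. By (1), the variables $z_{j,a}$ select an index $i$.

We extend $C_\psi$ as follows. For each index $i$ and each $c\in\mathcal C$ that does
not occur in $\phi_i$, add a value $u_{c,i}$ with the list $\{0,2,\dots,2r,2r+1\}$.
For all $c,j,a$, add a variable $x_{c,j,a}$. Its domain consists of
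$v_{\neg g_{c,j,a}}$ and all values $u_{c,i}$ with $i_j=a$. Update the numbers
$n_\lambda$ accordingly. In a solution, $x_{c,j,a}$ takes one of the new values if
and only if $g_{c,j,a}$ is true.

Consider a satisfying assignment of $\psi$ that selects $i$, and a clause
$c\in\mathcal C$. If $y$ satisfies $c$, then no value $u_{c,i'}$ is used, which their
lists allow. Otherwise, exactly the $d$ variables $x_{c,1,i_1},\dots,x_{c,d,i_d}$
must take such values. Since $d$ is odd, some $u_{c,i'}$ is used an odd number of
times, and hence $d$ times. This forces $i'=i$. So the $d$ variables can be assigned
if and only if $u_{c,i}$ exists, that is, if and only if $c$ does not occur in
$\phi_i$. Thus the constraint is consistent if and only if some $\phi_i$ is
satisfiable.

The new lists have run length $r$, they have $\mu=0$, and they have no long holes. So
both parameters are at most $\sum_\lambda n_\lambda=O(t^{1/d}n^3)$. A compression of
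size $O(k^{d-\varepsilon})$ would give an output of size
$t^{1-\varepsilon/d}n^{O(1)}$, and 3-SAT would belong to $\coNPp$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Assume $\NP\not\subseteq\coNPp$. Let $\mathcal B$ be any class of lists in each of
which all missing values have the same parity. Consider \EGC\ constraints in which
every list belongs to $\mathcal B$ or has run length $0$. Their consistency problem,
parameterized by $k$, has a randomized polynomial kernel if and only if the run
lengths in $\mathcal B$ are bounded.
\end{corollary}

\begin{proof}
If the run lengths are bounded, Theorem~\ref{thm:kernel} applies, and its output uses
only lists of run length $0$.

Otherwise fix $r\ge1$ and a list $B\in\mathcal B$ of run length at least $r$. This
list is not plain and has no long hole. So a longest run in $B$ is continued, at one
of its ends, by an element at distance $1$. Hence some window $[b,b+2r+1]$ meets $B$
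in a translate of $\{0,2,\dots,2r,2r+1\}$ or of $\{0,1,3,\dots,2r+1\}$.

In the proof of Theorem~\ref{thm:lower}, each value $u=u_{c,i}$ lies in exactly
$2r+1$ domains. Give it the list $B$, and add $b$ variables with domain $\{u\}$. In
the first case this preserves consistency. In the second case we also complement the
count. For each of the $2r+1$ original variables $x$, replace $u$ in its domain by a
new value $u_x$ with list $\{1\}$, and add a variable with domain $\{u_x,u\}$. These
changes do not affect $k$. So the lower bound of Theorem~\ref{thm:lower} holds for
every $r$.
\end{proof}

\section{Conclusion}

Cardinality constraints can have polynomial kernels even when every value has holes
in its list. For lists of run length at most $r$, it is enough to pay for the missing
values of the rarer parity, and the best possible exponent of a randomized kernel is
$\Theta(r+1)$ unless $\NP\subseteq\coNPp$. Long runs of short holes do not make
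consistency harder to decide, but they do prevent compression. The limit of
preprocessing thus lies strictly inside Cornu\'ejols' tractable class.

The main open question is whether lists of bounded run length with short holes of
both parities, such as $\{0,2,3,5\}$, can also be made free of charge. Our proof
needs one parity per vertex that is always allowed. We have not tried to optimize the
exponent, and the kernel is not meant to be practical. It would be interesting to
bring the exponent down to $2r+O(1)$, and to obtain a deterministic kernel.

\end{document}
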